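\documentclass[a4paper,oneside,10pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\hE}{\hat{\mathbb{E}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}[0,T]}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A short proof of the maximum principle for stochastic Volterra
integral equations under volatility ambiguity}
\author{Claude}
\date{Autonomous unpublished manuscript}
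\maketitle

\textbf{Abstract}. We give a short proof of the maximum principle of Zhao and
Hu for stochastic Volterra integral equations driven by a non-degenerate
$G$-Brownian motion. We use only their assumptions. In particular, the control
domain is convex, the state coefficients are Lipschitz, and all coefficients
have uniformly continuous first derivatives. The proof rests on one exact
formula for the increment of the cost under a fixed probability. For bounded
perturbations its remainder is small uniformly in the probability, and a
separation argument then yields the reference probability. No variational
equation is needed. The same formula gives sufficiency when the Hamiltonian
and the terminal cost are convex.

\section{Introduction}

A system that remembers its past through a kernel is naturally described by a
stochastic Volterra integral equation (SVIE)
\begin{equation*}
X(t)=\phi(t)+\int_0^t b(t,s,X(s))ds+\int_0^t\sigma(t,s,X(s))dW_s ,
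\end{equation*}
where $W$ is a standard Brownian motion; see \cite{BM}. Yong
\cite{Yong06,Yong08} identified the adjoint of a linear SVIE as a backward
stochastic Volterra integral equation (BSVIE), introduced adapted
$M$-solutions, and proved a maximum principle for convex control domains.
Popier \cite{Popier} studied BSVIEs in a general filtration.

When the volatility is ambiguous, $W$ is replaced by Peng's $G$-Brownian
motion $B$ \cite{Peng}. The associated sublinear expectation $\hE$ is a maximum
over a weakly compact set $\cP$ of probabilities \cite{DHP}. For controlled
differential equations, Xu \cite{Xu} obtained a necessary condition expressed
through $\hE$. Hu and Ji \cite{HJ} combined weak convergence with a minimax
theorem to obtain a maximum principle under a single probability. Volterra
equations driven by $B$ were solved in \cite{ZLH}.

This paper concerns the problem of Zhao and Hu \cite{ZH}, in which the state
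satisfies
\begin{equation}\label{state}
\begin{split}
X(t)=\phi(t)&+\int_0^t b(t,s,X(s),u(s))ds
+\sum_{i,j=1}^d\int_0^t h^{ij}(t,s,X(s),u(s))d\langle B^i,B^j\rangle_s\\
&+\int_0^t\sigma(t,s,X(s),u(s))dB_s,\qquad t\in[0,T],
\end{split}
\end{equation}
and one minimizes, over controls with values in a convex set,
\begin{equation}\label{cost}
J(u)=\hE[\Gamma(u)],\qquad
\Gamma(u)=\varphi(X(T))+\int_0^T g(t,X(t),u(t))dt .
\end{equation}
Their main theorem says that an optimal control satisfies a pointwise
Hamiltonian inequality under a probability that attains its cost. They also
show that this condition is sufficient if the Hamiltonian and $\varphi$ are
convex. We prove both statements (Theorems \ref{SMP} and \ref{suff}) under
assumptions (H1)--(H5) of Section 3, which are contained in theirs.

The proof in \cite{ZH} solves a variational equation under $\hE$ and proves
convergence to it by truncation. It then expands the cost, computes the
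directional derivative of $J$ by weak convergence, and applies a minimax
theorem. Finally it eliminates the variational process by a duality principle.
Sufficiency requires a separate computation. Here we start instead from the
identity
\begin{equation}\label{idea}
E_P[\Gamma(u)]-E_P[\Gamma(\bar u)]
=E_P\int_0^T\langle \bar H_u(t),u(t)-\bar u(t)\rangle dt
+\text{Taylor remainders of $H$ and $\varphi$},
\end{equation}
where $H$ is the Hamiltonian under $P\in\cP$, and we make three observations.
First, a pointwise inequality can be tested on bounded perturbations, for
which the Cauchy--Schwarz inequality controls the remainders uniformly in $P$.
Second, this uniformity forces the first term on the right of \eqref{idea} to
be continuous and affine in $P$, so adjoint processes under different
probabilities never have to be compared. Third, if the gap
$J(\bar u)-E_P[\Gamma(\bar u)]$ is included as a penalty, one separation
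argument gives a probability that both attains the cost and satisfies the
variational inequality. Sufficiency is read off from the sign of the
remainders.

Several ingredients are due to others. Deriving necessary conditions from an
increment formula goes back to Rozonoer \cite{Roz}; see \cite{KSS} for a
stochastic estimate of this kind. In substance, \eqref{idea} is the
computation that \cite[Section 5]{ZH} uses for sufficiency. The closest method
we know is that of Li and Hu \cite{LH}. For coupled forward-backward
differential equations driven by $B$, they also pair state differences with
adjoint processes that are bounded uniformly in $P$. The necessary condition
in their Theorem 3.3 retains a supremum over probabilities near the worst-case
ones. The selection of one probability by convex duality, and the monotonicity
in the penalty used in \eqref{penalty}, come from \cite{HJ}. Exponentially
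weighted norms for $M$-solutions appear in \cite{WS}.

Section 2 collects standard facts, and Section 3 sets up the control problem.
Sections 4 and 5 prove necessity and sufficiency. No result of \cite{ZH} is
used.

\section{Preliminaries}

\subsection{\texorpdfstring{$G$}{G}-expectation}

Let $B$ be the canonical process on the space $\Omega_T$ of continuous paths
$[0,T]\to\R^d$ starting at $0$. Throughout, $\hE$ is the $G$-expectation of a
non-degenerate $G$ \cite{Peng}. We write $Lip(\Omega_t)$ for the bounded
Lipschitz functions of finitely many $B_s$ with $s\le t$, and $M_G^0$ for the
step processes $\sum_k\xi_kI_{[t_k,t_{k+1})}$ with $\xi_k\in Lip(\Omega_{t_k})$.
Their completions under $\hE[|\xi|^p]^{1/p}$ and
$\hE[\int_0^T|y(t)|^pdt]^{1/p}$ are $L_G^p(\Omega_t)$ and $M_G^p=M_G^p(0,T)$.
Target spaces are omitted from the notation. Let $\cP$ be the set of Borel
probabilities $P$ such that $E_P\le\hE$ on $L_G^1(\Omega_T)$, with the weak
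topology.

\begin{theorem}[\cite{DHP,Peng}; see also {\cite[Section 2]{HJ}}]\label{rep}
The set $\cP$ is convex and compact. For $\xi\in L_G^1(\Omega_T)$, the map
$P\mapsto E_P[\xi]$ is continuous and $\hE[\xi]=\max_{P\in\cP}E_P[\xi]$. Under
each $P\in\cP$, the process $B$ is a continuous martingale, the $G$-integrals
agree with the classical ones, and
\[
d\langle B^i,B^j\rangle_t=\gamma^{ij}(t)dt,\qquad
\underline\sigma^2I\le\gamma(t)\le\bar\sigma^2I ,
\]
with constants $0<\underline\sigma\le\bar\sigma$ that do not depend on $P$.
\end{theorem}

The next lemma is a special case of a theorem of Fan \cite{Fan}.

\begin{lemma}\label{sep}
Let $\mathcal K$ be a convex set of continuous affine functions $\cP\to\R$,
each of which is nonnegative at some point. Then there is a point of $\cP$ at
which all of them are nonnegative.
\end{lemma}

\begin{proof}
By compactness it suffices to treat finitely many $f_1,\dots,f_k\in\mathcal K$.
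Suppose that the compact convex set $\{(f_1(P),\dots,f_k(P)):P\in\cP\}$ misses
$[0,\infty)^k$. Strict separation gives $\theta_i\ge0$ with $\sum_i\theta_i=1$
and $\sum_i\theta_if_i<0$ on $\cP$. This is impossible, since
$\sum_i\theta_if_i\in\mathcal K$.
\end{proof}

\subsection{Orthogonal decomposition under a fixed probability}

Fix $P\in\cP$. Let $(\cF_t^P)$ be the natural filtration of $B$, augmented by
the $P$-null sets, and write $E_P^t=E_P[\,\cdot\mid\cF_t^P]$. Let $M_P^2$ be
the space of progressively measurable processes in $L^2(dt\otimes P)$. The
space $M_G^0$ is dense in $M_P^2$, because adapted step processes are dense and
$Lip(\Omega_t)$ is dense in $L^2(\cF_t^P)$. For $\zeta\in L^2(dt\otimes P)$ we
always take the progressive version of $t\mapsto E_P^t[\zeta(t)]$, which is the
orthogonal projection of $\zeta$ onto $M_P^2$.

Projecting a random vector $\zeta\in L^2(P;\R^n)$ onto the closed subspace of
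It\^o integrals gives the Kunita--Watanabe decomposition \cite{KW}. Namely,
there are a unique $\R^{n\times d}$-valued $z\in M_P^2$ and a unique square
integrable martingale $N$, orthogonal to $B$ and with $N(0)=0$, such that
\begin{equation}\label{KW}
E_P^t[\zeta]=E_P[\zeta]+\int_0^tz(s)dB_s+N(t),\qquad t\in[0,T].
\end{equation}
No path regularity of $N$ is needed, and $\int_a^bdN$ means $N(b)-N(a)$. We
write $z=\cD\zeta$. The map $\cD$ is linear, and It\^o's isometry gives, for
$c\in M_P^2$,
\begin{equation}\label{iso}
E_P\int_0^T|z|^2ds\le\underline\sigma^{-2}E_P|\zeta|^2,\qquad
E_P\Big\langle\zeta,\int_0^tc\,dB\Big\rangle
=E_P\int_0^t\langle z\gamma,c\rangle ds .
\end{equation}
Here $\langle\cdot,\cdot\rangle$ is the Euclidean inner product of vectors or
of matrices.

\section{Stochastic optimal control problem}

\begin{definition}
Let $U\subset\R^m$ be nonempty and convex. The set $\cU$ of admissible
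controls consists of the $U$-valued processes in $M_G^2$.
\end{definition}

The coefficients are defined for $0\le s\le t\le T$ and $(x,u)\in\R^n\times U$,
and they may depend on $\omega$. The maps $\phi,b,h^{ij}$ are $\R^n$-valued,
$\sigma=[\sigma^1,\dots,\sigma^d]$ is $\R^{n\times d}$-valued, and $g,\varphi$
are real-valued. As usual, integrands are taken jointly measurable, and
progressive in the integration variable. In the following assumptions $l$
stands for each of $b,h^{ij},\sigma^i$. The bounds are uniform in time and in
$\omega$, $L$ is a constant, and $\rho,\varpi$ are moduli of continuity, that
is, nondecreasing functions that tend to $0$ at $0$.

\begin{itemize}
\item[(H1)] For fixed $(t,x,u)$ we have $l(t,\cdot,x,u)\in M_G^2(0,t)$,
$g(\cdot,x,u)\in M_G^1$, $\varphi(x)\in L_G^1(\Omega_T)$ and
$\phi(t)\in L_G^2(\Omega_t)$. The map $t\mapsto\phi(t)$ is continuous in
$L_G^2$.
\item[(H2)] The maps $l,g,\varphi$ are differentiable in $(x,u)$, and
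$|l_x|+|l_u|\le L$.
\item[(H3)] $|l(t',s,x,u)-l(t,s,x,u)|\le\rho(|t'-t|)(1+|x|+|u|)$.
\item[(H4)] $|l|+|g_x|+|g_u|+|\varphi_x|\le L(1+|x|+|u|)$.
\item[(H5)] Between two points $(x,u)$ and $(x',u')$, each of
$l_x,l_u,g_x,g_u,\varphi_x$ changes by at most $\varpi(|x-x'|+|u-u'|)$.
\end{itemize}

In \cite{ZH}, (H3) is also imposed on $l_x$ and $l_u$, and there is a further
integrability condition (H6). We need neither. Below, $C$ denotes a constant
that may change from line to line but never depends on $P$ or $\eps$.

The next proposition is the usual Picard iteration (cf.\ \cite{ZLH}). Part (i)
says only that the problem is well defined. Part (ii) holds even if the two
states have no fourth moments.

\begin{proposition}\label{wp}
Assume (H1)--(H4).
\begin{itemize}
\item[(i)] For $u\in\cU$, equation \eqref{state} has a unique solution
$X^u\in M_G^2$. The map $t\mapsto X^u(t)$ is continuous in $L_G^2$, and
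$\Gamma(u)\in L_G^1(\Omega_T)$.
\item[(ii)] If $u,\bar u\in\cU$ and $|u-\bar u|\le\eps$, then
$E_P|X^u(t)-X^{\bar u}(t)|^4\le C\eps^4$ for all $t$ and all $P\in\cP$.
\end{itemize}
\end{proposition}

\begin{proof}
We first check that substitution preserves the $G$-spaces. Extend the
coefficients to $\R^n\times\overline U$ by continuity, and then to $\R^{n+m}$
by the nearest point projection. If $y\in M_G^0$, then $l(t,\cdot,y(\cdot))$ is
a uniform limit of finite sums $\sum_k\chi_k(y(\cdot))l(t,\cdot,y_k)$, where
$(\chi_k)$ is a fine Lipschitz partition of unity on the bounded range of $y$.
Hence $l(t,\cdot,y(\cdot))\in M_G^2(0,t)$. By (H2) this extends to all
$y\in M_G^2$. By (H4), the increments of $g$ and $\varphi$ are at most
$C(1+|y|+|y'|)|y-y'|$. So the same argument shows that $g$ maps $M_G^2$ into
$M_G^1$ and that $\varphi$ maps $L_G^2$ into $L_G^1$.

Let $\mathcal C$ be the Banach space of continuous maps
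$X:[0,T]\to L_G^2(\Omega_T)$ with $X(t)\in L_G^2(\Omega_t)$. Time
discretization shows that $\mathcal C\subset M_G^2$. For $X\in\mathcal C$, let
$\Phi_uX$ be the right side of \eqref{state}, and put $k=1+|X|^2+|u|^2$. For
$t<t'$, (H3) and (H4) give
\[
\hE|\Phi_uX(t')-\Phi_uX(t)|^2\le C\,\hE\Big[|\phi(t')-\phi(t)|^2
+\rho(t'-t)^2\int_0^Tk\,ds+\int_t^{t'}k\,ds\Big].
\]
This tends to $0$ with $t'-t$, because $k$ is an $M_G^1$-limit of bounded
processes. Thus $\Phi_u$ maps $\mathcal C$ into itself. For $p=2,4$, the
H\"older and Burkholder--Davis--Gundy inequalities, applied with $t$ fixed, give
\begin{equation}\label{picard}
E_P|\Phi_uX(t)-\Phi_{u'}X'(t)|^p\le C\,E_P\int_0^t\big(|X-X'|^p+|u-u'|^p\big)ds .
\end{equation}
Taking $p=2$, we see that $\Phi_u$ is a contraction for the norm
$\sup_te^{-\kappa t}\hE[|X(t)|^2]^{1/2}$ when $\kappa$ is large. Gronwall's
lemma gives uniqueness in $M_G^2$. This proves (i).

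For (ii), start the iteration $X_{j+1}=\Phi_uX_j$ at
$X_0=X^{\bar u}=\Phi_{\bar u}X^{\bar u}$. By \eqref{picard} with $p=4$ and
induction, $E_P|X_j(t)-X^{\bar u}(t)|^4\le\eps^4(e^{Ct}-1)$. Since
$X_j(t)\to X^u(t)$ in $L^2(P)$, Fatou's lemma finishes the proof.
\end{proof}

\begin{problem}\label{prob}
Find $\bar u\in\cU$ such that $J(\bar u)\le J(u)$ for all $u\in\cU$. Such a
control is called optimal.
\end{problem}

Put $J_P(u)=E_P[\Gamma(u)]$. By Theorem \ref{rep} and Proposition \ref{wp},
\begin{equation}\label{JP}
P\mapsto J_P(u)\ \text{is continuous and affine},\qquad
J(u)=\max_{P\in\cP}J_P(u).
\end{equation}

\section{Stochastic maximum principle}

In this section (H1)--(H5) are in force. We fix $\bar u\in\cU$, not yet assumed
optimal, and set $\bar X=X^{\bar u}$. Constants may depend on $\bar u$. A bar
over a function of $(x,u)$ denotes its value at $(\bar X(t),\bar u(t))$.

\subsection{Adjoint equation and variational inequality}

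Fix $P\in\cP$. Under $P$ the drift of \eqref{state} is
\[
A(s,t,x,u)=b(s,t,x,u)+\sum_{i,j=1}^d\gamma^{ij}(t)h^{ij}(s,t,x,u),\qquad t\le s .
\]
Put $\xi=\varphi_x(\bar X(T))$, $\eta=\cD\xi$, and
\[
F(s,t,x,u;y,z)=\langle y,A(s,t,x,u)\rangle
+\langle z\gamma(t),\sigma(s,t,x,u)\rangle .
\]
For $Y\in M_P^2$ and $Z\in L^2(0,T;M_P^2)$, with values in $\R^n$ and
$\R^{n\times d}$, define the Hamiltonian $H$ by
\begin{equation}\label{ham}
\begin{split}
\cH(t,x,u)&=g(t,x,u)+F(T,t,x,u;\xi,\eta(t))
+\int_t^TF(s,t,x,u;Y(s),Z(s,t))ds,\\
H(t,x,u)&=E_P^t[\cH(t,x,u)].
\end{split}
\end{equation}
Locally uniformly in $(x,u)$, both $\cH-g$ and its gradient are bounded by a
multiple of
\[
\Lambda(t)=1+|\xi|+|\eta(t)|+Q(t),\qquad
Q(t)=\int_t^T\big(|Y(s)|+|Z(s,t)|\big)ds .
\]
We compute $E_P^t$ with a regular conditional probability. For a.e.\ $t$ we may
then differentiate under $E_P^t$ and substitute $\cF_t^P$-measurable arguments.
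The adjoint equation is the linear BSVIE
\begin{equation}\label{adj}
Y(t)=\bar\cH_x(t)-\int_t^TZ(t,s)dB_s-\int_t^TdN(t,s),
\end{equation}
where, written out,
\begin{align*}
\bar\cH_x(t)={}&\bar g_x(t)+\bar A_x(T,t)^\top\xi
+\sum_{i,j}\gamma^{ij}(t)\bar\sigma^i_x(T,t)^\top\eta^j(t)\\
&+\int_t^T\Big[\bar A_x(s,t)^\top Y(s)
+\sum_{i,j}\gamma^{ij}(t)\bar\sigma^i_x(s,t)^\top Z^j(s,t)\Big]ds .
\end{align*}

\begin{definition}
Let $Y,Z$ be as above. Let the $N(t,\cdot)$ be martingales orthogonal to $B$,
with $N(t,0)=0$ and $\int_0^TE_P|N(t,T)|^2dt<\infty$. The triple $(Y,Z,N)$ is an
adapted $M$-solution if, for a.e.\ $t$, it satisfies $P$-a.s.\ both \eqref{adj}
and
\begin{equation}\label{M}
Y(t)=E_P[Y(t)]+\int_0^tZ(t,s)dB_s+N(t,t).
\end{equation}
\end{definition}

These are the Hamiltonian and the adjoint equation of \cite{ZH}, with the
transposes placed as in the duality principle of that paper. There, $A$ and $N$
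are written as sums of components, and $N(t,\cdot)$ is restarted from $0$ at
time $t$.

\begin{lemma}\label{adjoint}
For each $P\in\cP$, equation \eqref{adj} has a unique adapted $M$-solution. It
satisfies $Y=\bar H_x$ and $E_P\int_0^T\Lambda(t)^2dt\le C$.
\end{lemma}

\begin{proof}
Given $Y\in M_P^2$, condition \eqref{M} forces $Z(s,\cdot)=\cD Y(s)$ on $[0,s]$.
This has a jointly measurable version, since $\cD$ is bounded and linear. Only
these values of $Z$ enter $\bar\cH_x$ and $Q$, which we therefore denote by
$\zeta^Y$ and $Q^Y$. Conditioning \eqref{adj} gives
\begin{equation}\label{fix}
Y(t)=E_P^t[\zeta^Y(t)].
\end{equation}
Conversely, if \eqref{fix} holds, then \eqref{adj} and \eqref{M} say exactly
that $(Z(t,\cdot),N(t,\cdot))$ is the pair in the decomposition \eqref{KW} of
$\zeta^Y(t)$. So it suffices to solve \eqref{fix}.

Let $\|Y\|_\kappa^2=E_P\int_0^Te^{\kappa t}|Y(t)|^2dt$. By the Cauchy--Schwarz
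inequality,
\[
e^{\kappa t}Q^Y(t)^2\le\frac1\kappa\int_t^Te^{\kappa s}\big(|Y(s)|+|Z(s,t)|\big)^2ds .
\]
Integrating in $t$ and using Fubini's theorem and \eqref{iso}, we get
$\|Q^Y\|_\kappa^2\le C\kappa^{-1}\|Y\|_\kappa^2$, with $C$ independent of
$\kappa$. The map $Y\mapsto\zeta^Y-\zeta^0$ is linear, and
$|\zeta^Y-\zeta^0|\le CQ^Y$ by (H2). Hence, for a large $\kappa$ independent of
$P$, the right side of \eqref{fix} is a contraction of $M_P^2$ with constant
$1/2$. Its fixed point satisfies $\|Y\|_\kappa\le2\|\zeta^0\|_\kappa$. Finally,
the $L^2$-norms of $\xi$, $\eta$ and $\zeta^0$ are bounded uniformly in $P$, by
(H2), (H4), Proposition \ref{wp}(i) and \eqref{iso}. The bound on $\Lambda$
follows.
\end{proof}

From now on $\cH$ and $H$ are formed with this solution. For $v\in M_G^2$, put
\[
D_P(v)=E_P\int_0^T\langle\bar H_u(t),v(t)\rangle dt .
\]
This is finite, since $\bar H_u\in M_P^2$ by (H4) and Lemma \ref{adjoint}.
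Given $u\in\cU$, write $\delta X=X^u-\bar X$ and $\delta u=u-\bar u$. For a
function $f$ of $(x,u)$, let $\delta f$ be its value along $(X^u,u)$ minus its
value along $(\bar X,\bar u)$. The Taylor remainders of $\varphi$ and $\cH$ are
\[
R_\varphi=\delta\varphi-\langle\xi,\delta X(T)\rangle,\qquad
R(t)=\delta\cH(t)-\langle\bar\cH_x(t),\delta X(t)\rangle
-\langle\bar\cH_u(t),\delta u(t)\rangle .
\]

\begin{lemma}\label{increment}
For all $u\in\cU$ and $P\in\cP$,
\begin{equation}\label{inc}
J_P(u)-J_P(\bar u)=D_P(u-\bar u)+E_P\Big[R_\varphi+\int_0^TR(t)dt\Big].
\end{equation}
If $|u-\bar u|\le\eps$, the last term is at most $C\eps\varpi(\eps)$ in absolute
value.
\end{lemma}

\begin{proof}
Under $P$ we have
$\delta X(s)=\int_0^s\delta A(s,t)dt+\int_0^s\delta\sigma(s,t)dB_t$. Thus
\eqref{iso} gives, for a.e.\ $s$,
\begin{align*}
E_P\langle\xi,\delta X(T)\rangle&=E_P\int_0^T\delta F(T,t;\xi,\eta(t))dt,\\
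E_P\langle Y(s),\delta X(s)\rangle&=E_P\int_0^s\delta F(s,t;Y(s),Z(s,t))dt .
\end{align*}
Integrate the second equality in $s$ and add the first. Fubini's theorem
applies, because $|\delta F(s,t;y,z)|\le C(|y|+|z|)r(t)$ with
$r=|\delta X|+|\delta u|\in M_P^2$. We obtain
\[
E_P\Big[\langle\xi,\delta X(T)\rangle+\int_0^T\langle Y,\delta X\rangle dt\Big]
=E_P\int_0^T(\delta\cH-\delta g)dt .
\]
Consequently
\[
J_P(u)-J_P(\bar u)=E_P\Big[\delta\varphi+\int_0^T\delta g\,dt\Big]
=E_P\Big[R_\varphi+\int_0^T\big(\delta\cH-\langle Y,\delta X\rangle\big)dt\Big].
\]
This is \eqref{inc}, since $Y(t)=E_P^t[\bar\cH_x(t)]$,
$\bar H_u(t)=E_P^t[\bar\cH_u(t)]$, and $\delta X,\delta u$ are adapted.

Now let $|\delta u|\le\eps$. By (H5), the gradient of $\cH(t,\cdot,\cdot)$ has
modulus of continuity $C\Lambda(t)\varpi$. A segment of length at most $r(t)$
splits into at most $1+r(t)/\eps$ pieces of length at most $\eps$. So, along
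the segment from $(\bar X(t),\bar u(t))$ to $(X^u(t),u(t))$, the gradient varies
by at most $C\Lambda(t)\varpi(\eps)(1+r(t)/\eps)$. The same reasoning applies to
$\varphi$. Hence
\[
|R(t)|\le C\varpi(\eps)\Lambda(t)\Big(r(t)+\frac{r(t)^2}{\eps}\Big),\qquad
|R_\varphi|\le\varpi(\eps)\Big(|\delta X(T)|+\frac{|\delta X(T)|^2}{\eps}\Big).
\]
Proposition \ref{wp}(ii) gives $\sup_tE_P[r(t)^4]\le C\eps^4$. The estimate now
follows from the Cauchy--Schwarz inequality and Lemma \ref{adjoint}.
\end{proof}

Let $\cV$ be the set of bounded processes $v$ such that $\bar u+v\in\cU$. It is
convex and contains $0$.

\begin{theorem}\label{VI}
Assume (H1)--(H5), and let $\bar u$ be optimal. Then there is $\tilde P\in\cP$
such that $J_{\tilde P}(\bar u)=J(\bar u)$ and $D_{\tilde P}(v)\ge0$ for all
$v\in\cV$.
\end{theorem}

\begin{proof}
Let $v\in\cV$. By Lemma \ref{increment}, as $\eps\downarrow0$,
\[
q_\eps(P):=\frac{J_P(\bar u+\eps v)-J_P(\bar u)}{\eps}\longrightarrow D_P(v)
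\qquad\text{uniformly on }\cP .
\]
So $P\mapsto D_P(v)$ is continuous and affine, by \eqref{JP}. The same is true
of the gap $\ell(P)=J(\bar u)-J_P(\bar u)\ge0$. Let $c\ge0$. For
$\eps\in(0,1]$ with $c\eps\le1$, optimality gives
\begin{equation}\label{penalty}
0\le\frac{J(\bar u+\eps v)-J(\bar u)}{\eps}
=\max_{\cP}\big(q_\eps-\eps^{-1}\ell\big)\le\max_{\cP}\big(q_\eps-c\ell\big).
\end{equation}
Letting $\eps\downarrow0$, we see that every member of the convex set
\[
\mathcal K=\{P\mapsto D_P(v)-c\ell(P):\ v\in\cV,\ c\ge0\}
\]
is nonnegative somewhere. By Lemma \ref{sep}, all of them are nonnegative at
some $\tilde P$. The choice $(v,c)=(0,1)$ gives $\ell(\tilde P)=0$, and the
choice $c=0$ gives $D_{\tilde P}(v)\ge0$.
\end{proof}

\subsection{The pointwise maximum principle}

\begin{theorem}\label{SMP}
Assume (H1)--(H5), and let $\bar u$ be optimal for Problem \ref{prob}, with state
$\bar X$. Then there is $\tilde P\in\cP$ with
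$E_{\tilde P}[\Gamma(\bar u)]=\hE[\Gamma(\bar u)]$ such that, outside one
$dt\otimes\tilde P$-null set,
\begin{equation}\label{mp}
\big\langle H_u(t,\bar X(t),\bar u(t)),\,a-\bar u(t)\big\rangle\ge0
\qquad\text{for all }a\in U .
\end{equation}
Here $H$ is given by \eqref{ham}, with the adapted $M$-solution of \eqref{adj}
under $\tilde P$. In particular, \eqref{mp} holds with $a=u(t)$ for every
$u\in\cU$.
\end{theorem}

\begin{proof}
Take $\tilde P$ from Theorem \ref{VI}. Fix $a\in U$ and put
$w=(a-\bar u)/(1+|a-\bar u|)$. This is a bounded Lipschitz function of $\bar u$,
so $w\in M_G^2$. If $\lambda\in M_G^0$ takes values in $[0,1]$, then
$\bar u+\lambda w$ lies on the segment from $\bar u$ to $a$. Thus
$\lambda w\in\cV$, and
\[
E_{\tilde P}\int_0^T\lambda(t)\langle\bar H_u(t),w(t)\rangle dt\ge0 .
\]
By the density of $M_G^0$ in $M_{\tilde P}^2$ and truncation to $[0,1]$, this
inequality extends to all progressive $[0,1]$-valued $\lambda$. Taking for
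$\lambda$ the indicator of $\{\langle\bar H_u,w\rangle<0\}$ shows that this set
is null. Finally, let $a$ run through a countable dense subset of $U$ and use
continuity in $a$.
\end{proof}

\begin{remark}
The last step of the proof in \cite{ZH} pastes two controls along a measurable
set. In general such a pasting can leave $M_G^2$. This is why we pass to
indicators only after $\tilde P$ has been fixed. For example, let $d=1$ and
$G(x)=\frac12(\bar\sigma^2x^+-\underline\sigma^2x^-)$, and let
$\underline\sigma<c<\bar\sigma$. Consider
$y(t)=I_{[T/2,T]}(t)I_{\{\langle B\rangle_{T/2}\le c^2T/2\}}$. Under the law of
$\theta W$, the expectation of $\int_0^Ty\,dt$ jumps at $\theta=c$. Hence
$y\notin M_G^2$, by Theorem \ref{rep}.
\end{remark}

\section{Sufficient condition for optimality}

\begin{theorem}\label{suff}
Assume (H1)--(H5). Let $\bar u\in\cU$ and $\tilde P\in\cP$ satisfy
$J_{\tilde P}(\bar u)=J(\bar u)$, and let $H$ be the corresponding Hamiltonian.
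Suppose that, for each $a\in U$, the inequality in \eqref{mp} holds
$dt\otimes\tilde P$-a.e. Suppose also that $\varphi$ is convex
$\tilde P$-a.s.\ and that $H(t,\cdot,\cdot)$ is convex on $\R^n\times U$,
$dt\otimes\tilde P$-a.e. Then $\bar u$ is optimal.
\end{theorem}

\begin{proof}
Let $u\in\cU$. As above, the null set can be chosen independently of $a$, so
$D_{\tilde P}(u-\bar u)\ge0$. Convexity gives $R_\varphi\ge0$ and
\[
E_{\tilde P}^t[R(t)]=\delta H(t)-\langle\bar H_x(t),\delta X(t)\rangle
-\langle\bar H_u(t),\delta u(t)\rangle\ge0 .
\]
By \eqref{JP} and \eqref{inc},
$J(u)\ge J_{\tilde P}(u)\ge J_{\tilde P}(\bar u)=J(\bar u)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BM} M. Berger, V. Mizel, Volterra equations with It\^o integrals, I,
II, J. Integral Equations 2 (1980) 187--245, 319--337.

\bibitem{DHP} L. Denis, M. Hu, S. Peng, Function spaces and capacity related to
a sublinear expectation: application to $G$-Brownian motion paths, Potential
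Anal. 34 (2011) 139--161.

\bibitem{Fan} K. Fan, Existence theorems and extreme solutions for inequalities
concerning convex functions or linear transformations, Math. Z. 68 (1957)
205--216.

\bibitem{HJ} M. Hu, S. Ji, Stochastic maximum principle for stochastic
recursive optimal control problem under volatility ambiguity, SIAM J. Control
Optim. 54 (2016) 918--945.

\bibitem{KSS} B. Kerimkulov, D. \v{S}i\v{s}ka, \L. Szpruch, A modified MSA for
stochastic control problems, arXiv:2007.05209 (2020).

\bibitem{KW} H. Kunita, S. Watanabe, On square integrable martingales, Nagoya
Math. J. 30 (1967) 209--245.

\bibitem{LH} X. Li, M. Hu, Necessary and sufficient conditions for optimal
control of coupled forward-backward stochastic control systems driven by
$G$-Brownian motion, arXiv:2610.29494 (2026).

\bibitem{Peng} S. Peng, Nonlinear Expectations and Stochastic Calculus under
Uncertainty, Springer, Berlin, 2019.

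\bibitem{Popier} A. Popier, Backward stochastic Volterra integral equations
with jumps in a general filtration, ESAIM Probab. Stat. 25 (2021) 133--203.

\bibitem{Roz} L. I. Rozonoer, L. S. Pontryagin's maximum principle in the
theory of optimum systems, I--III, Automat. Remote Control 20 (1959).

\bibitem{WS} T. Wang, Y. Shi, A maximum principle for forward-backward
stochastic Volterra integral equations and applications in finance,
arXiv:1004.2206 (2010).

\bibitem{Xu} Y. Xu, Stochastic maximum principle for optimal control with
multiple priors, Systems Control Lett. 64 (2014) 114--118.

\bibitem{Yong06} J. Yong, Backward stochastic Volterra integral equations and
some related problems, Stoch. Process. Appl. 116 (2006) 779--795.

\bibitem{Yong08} J. Yong, Well-posedness and regularity of backward stochastic
Volterra integral equations, Probab. Theory Relat. Fields 142 (2008) 21--77.

\bibitem{ZH} B. Zhao, M. Hu, Optimal control problems of stochastic Volterra
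integral equations under volatility ambiguity, arXiv:2607.06139 (2026).

\bibitem{ZLH} B. Zhao, R. Li, M. Hu, Stochastic Volterra integral equations
driven by $G$-Brownian motion, Math. Methods Appl. Sci. (2025);
arXiv:2504.21293.

\end{thebibliography}
\end{document}
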